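# Mean exit time of SGD when escape precedes stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long stochastic gradient descent (SGD) with Gaussian noise takes to leave a quadratic minimum when the exit comes before relaxation. Large deviation analyses fix the Hessian and let the noise vanish, so every direction equilibrates long before the exit. Hessians of neural networks, however, have eigenvalues spread over many orders of magnitude. We introduce the "escape content," which is computed by averaging out the eigendirections from the sharpest to the flattest. We prove that it gives the mean exit time for every spectrum, noise level and symmetric convex neighborhood, up to a logarithmic factor and a small dilation. The constants depend on neither the dimension nor the condition number. For geometrically decaying eigenvalues, we find the mean exit time from a ball up to a constant factor. The Freidlin–Wentzell exponent is multiplied by an explicit number smaller than one, the prefactor comes from Bramson's correction for branching random walks, and the exit time is not asymptotically exponentially distributed.

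**Keywords:** Stochastic gradient descent · Mean exit time · Sloppy minima · Branching random walk

## 1 Introduction

A popular account of why SGD generalizes is that its noise drives it out of some minima much faster than others. Xie et al. (2020) quantified this with Kramers' formula, which assumes that SGD is stationary inside the basin. Ibayashi and Imaizumi (2021) objected that large models may never reach stationarity. They used Large Deviation Theory instead, which gives

$$\text{Mean exit time}\approx\exp\Big[\frac B\eta V_0\Big]\qquad(V_0:\text{ smallest quasi-potential on the boundary}),$$

where $B$ is the batch size and $\eta$ is the learning rate.

This removes stationarity from the hypotheses, but the limit brings it back. The Hessian is fixed while $\eta/B\to0$, so the exit time is exponentially longer than the slowest relaxation time $1/\lambda_{\min}$. Trained networks have "sloppy" Hessians, whose small eigenvalues are spread evenly on a logarithmic scale (Yang et al., 2022). For such spectra the two times can come in the opposite order. We therefore ask: **how long does SGD take to escape when it really does escape before becoming stationary?**

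We answer this in the quadratic, Gaussian-noise model of Ibayashi and Imaizumi. The idea is that a direction of curvature $\lambda$ tries about $\max\{1,\lambda t\}$ independent positions by time $t$. A recursion of one-dimensional Gaussian integrals combines these counts into a time $t_D$ (Definition 1), and

$$\text{Theorem 1 (informal):}\qquad\text{Mean exit time from }D\approx t_D,$$

with no small-noise limit and no condition on the spectrum. For eigenvalues $\lambda_k=\lambda_{\max}e^{-b(k-1)}$ in high dimension, and a ball $D$, we obtain the exact order:

$$\text{Theorem 2 (informal):}\qquad\text{Mean exit time}\asymp\frac1{\lambda_{\max}}\Big(\frac B\eta V_0\Big)^{\frac{3b}{y-1}}\exp\Big[\Big(1-\frac{1+\ln y}{y}\Big)\frac B\eta V_0\Big],$$

where $y>1$ solves $y-1-\ln y=2b$. Escape before stationarity can thus take exponentially long, and yet be exponentially faster than the quasi-potential predicts.

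Section 2 sets up the problem and Section 3 introduces the escape content. Section 4 gives the exit laws, and Sections 5 and 6 discuss earlier work. The longer proofs are in the appendices.

## 2 Problem Formulation

**Notations**: We put $\varepsilon=\eta/B$ and $x_{\ge k}=(x_k,\dots,x_d)$. Conditioning on $x_{\ge d+1}$ means no conditioning. The Euclidean norm is $\|\cdot\|$. The letter $K$ denotes a positive constant that may change from line to line.

### 2.1 Stochastic Gradient Descents

We place the minimum at the origin and start there, so $\theta_0=0$.

**Discrete SGD**: With independent $\xi_j\sim N(0,C)$,
$$\theta_{j+1}=\theta_j-\eta\nabla L(\theta_j)+\sqrt{\varepsilon\eta}\,\xi_j.\tag{1}$$

**Continuous SGD**: With a Wiener process $w$,
$$d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt\varepsilon\,C^{1/2}dw_t.\tag{2}$$

The exit times from a neighborhood $D$ are $\nu_D=\min\{j\eta:\theta_j\notin D\}$ for (1) and $\tau_D=\inf\{t:\theta_t\notin D\}$ for (2).

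### 2.2 Setting and Basic Assumptions

**Assumption 1** (Quadratic loss, aligned noise). $L(\theta)=L(0)+\frac12\theta^\top H\theta$, where $H=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$. Also $C=\operatorname{diag}(c_1,\dots,c_d)$ with all $c_k>0$.

**Assumption 2** (Neighborhood). $D$ is nonempty, bounded, open and convex, and $D=-D$.

Assumption 1 covers both systems of Ibayashi and Imaizumi: SGD with $C=H$, and their proximal system with $C=I$. The law of (2) at time $t$ is
$$\mu_t=N(0,\Sigma_t),\qquad\Sigma_t=\operatorname{diag}(v_k(t)),\qquad v_k(t)=\frac{\varepsilon c_k}{2\lambda_k}\big(1-e^{-2\lambda_kt}\big).$$
The quasi-potential is $V(x)=\sum_k\lambda_kx_k^2/c_k$, and $V_0=\min_{\partial D}V$. For fixed $H$, $C$ and $D$, we have $\varepsilon\ln\mathbb E[\tau_D]\to V_0$ (Freidlin and Wentzell, 2012).

**Remark 1.** The steepness in Ibayashi and Imaizumi is written with $C^{-1/2}$, which leads to their factor $\lambda_{\max}^{-1/2}$. The rate function of (2) contains $C^{-1}$, in agreement with the stationary density $\propto e^{-V/\varepsilon}$. We use the latter.

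We often use the inequality of Anderson (1955). If $U$ is a centered Gaussian vector or process, $Z$ is independent of $U$, and $F$ is a symmetric convex Borel set, then $\mathrm P(U+Z\in F)\le\mathrm P(U\in F)$. In particular, the origin is the starting point most likely to remain in $D$ up to any given time. The Markov property then gives
$$\mathbb E[\tau_D]\le t/\mathrm P(\tau_D\le t).\tag{3}$$
The same holds for $\nu_D$ when $t\in\eta\mathbb N$.

## 3 Escape Content for SGD

Fix $t>0$ and write $\mathbb E_t$ for expectation under $\mu_t$. Put
$$n_k=\max\{1,\lambda_kt\}\quad(k\le d),\qquad n_{d+1}=1.$$

**Definition 1** (Escape content). Let $h_1=n_1\mathbf 1_{D^c}$, and for $k=1,\dots,d$ let
$$\bar h_{k+1}=\mathbb E_t[h_k\mid x_{\ge k+1}],\qquad h_{k+1}=\min\{n_{k+1},\bar h_{k+1}\}.$$
The *escape content* is the number $\Gamma_t(D)=h_{d+1}$. We set $t_D=\inf\{t>0:\Gamma_t(D)\ge1/10\}$.

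Intuitively, $\bar h_k/t$ is the escape rate when the coordinates $x_{\ge k}$ are frozen. The minimum with $n_k$ says that a favorable position of these coordinates cannot be used more often than it is renewed.

Induction on $k$ gives
$$\min\{1,n_d\,\mu_t(D^c)\}\le\Gamma_t(D)\le n_1\,\mu_t(D^c).\tag{4}$$
It also shows that each $h_k$ is continuous in $t$ in the supremum norm. Hence $0<t_D<\infty$ and $\Gamma_{t_D}(D)=1/10$.

A *cover* is a family of Borel sets $A_1,\dots,A_{d+1}$ whose union contains $D^c$, where $A_k$ depends only on $x_{\ge k}$. Its *cost* is $\sum_kn_k\mu_t(A_k)$. The next lemma is a form of Frostman's lemma, or of max-flow min-cut duality.

**Lemma 1.** (i) $\Gamma_t(D)$ is the least cost of a cover. (ii) There is a bounded $f\ge0$, vanishing on $D$, with $\mathbb E_tf=\Gamma_t(D)$ and $\mathbb E_t[f\mid x_{\ge k}]\le n_k$ for all $k$.

*Proof.* (i) Given a cover, we claim that $h_k\le\sum_{j\le k}n_j\mu_t(A_j\mid x_{\ge k})$ outside $\bigcup_{j>k}A_j$. This is clear for $k=1$. To pass to $k+1$, use $h_{k+1}\le n_{k+1}$ on $A_{k+1}$, and integrate over $x_k$ elsewhere. At $k=d+1$, the claim bounds $\Gamma_t(D)$ by the cost.

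Now let $S_1=D^c$ and $S_k=\{\bar h_k\ge n_k\}$ for $k\ge2$, so that $h_k=n_k\mathbf 1_{S_k}+\bar h_k\mathbf 1_{S_k^c}$. Unrolling this identity shows that the cover $A_k=S_k\setminus\bigcup_{j>k}S_j$ has cost $h_{d+1}$.

(ii) Let $r_k=h_k/\bar h_k\le1$, with $0/0=1$, and let $f=h_1\prod_{k=2}^{d+1}r_k$. By induction, $\mathbb E_t[f\mid x_{\ge k}]=h_k\prod_{j>k}r_j$. ∎

**Theorem 1** (Fundamental Theorem). Suppose Assumptions 1 and 2 hold, and put $T=1+\ln\max\{1,\lambda_1t_D\}$. There is a universal constant $K$ such that, for all $\alpha\in(0,1]$,
$$\text{(a)}\ \ \mathbb E[\tau_D]\le40\,T\,t_D,\qquad\text{(b)}\ \ \mathbb E[\tau_{(1+\alpha)D}]\ge\frac{\alpha^2\,t_D}{KT},\qquad\text{(c)}\ \ \mathbb E[\tau_D]\ge\frac{t_D}{KT(d+T)^2}.$$

The proof is in Appendix A. Bounds (a) and (b) are dimension-free. Bounds (a) and (c) give $\ln\mathbb E[\tau_D]=\ln t_D+\mathcal O(\ln(d+T))$ without any dilation. None of the constants involves the condition number.

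## 4 Mean Exit Time Analysis

### 4.1 Computation of the Escape Content

We first identify what replaces the quasi-potential when relaxation times compete with the exit time.

**Proposition 1** (Min–max exponent). Fix $d$, $D$ and $0=s_1\le\dots\le s_d$. Let $C=H$ and $\lambda_k=e^{-s_k/\varepsilon}$. Then
$$\lim_{\varepsilon\to0}\varepsilon\ln\mathbb E[\tau_D]=J:=\inf_{x\notin D}\ \max_{k:\,x_{\ge k}\ne0}\big(s_k+\|x_{\ge k}\|^2\big).$$

*Proof.* By Theorem 1, it suffices to show that $\varepsilon\ln t_D\to J$.

Let $0<a<J$. The compact set $\{x:\|x_{\ge k}\|^2\le(a-s_k)_+\text{ for all }k\}$ lies in $D$. So, for small $\delta>0$, the sets $A_k=\{\|x_{\ge k}\|^2>(a-s_k)_++\delta\}$ form a cover, with $A_{d+1}=\emptyset$. Since $v_k(t)\le\varepsilon/2$, its cost tends to zero uniformly in $t\le e^{a/\varepsilon}$.

Let $a>J$ and $t=e^{a/\varepsilon}$. Choose $x\notin\overline D$ for which the maximum is less than $a$, and a box $\prod_kU_k\subset D^c$ centered at $x$. Let $p_k$ be the probability of $U_k$ under $N(0,v_k(t))$. The recursion gives
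$$\Gamma_t(D)\ge\min_{k\le d+1}n_k\prod_{j\ge k}p_j.$$
If $x_{\ge k}=0$, the $k$-th term is at least $1-o(1)$. Every $j$ with $x_j\ne0$ has $s_j<a$, and hence $v_j(t)\sim\varepsilon/2$. So each remaining term is at least $\exp[(a-s_k-\|x_{\ge k}\|^2-o(1))/\varepsilon]$, which diverges. ∎

For the rectangle $\{|x_1|<r_1,\ |x_2|<r_2\}$, this gives $J=\min\{r_1^2,\,s_2+r_2^2\}$, whereas $V_0=\min\{r_1^2,r_2^2\}$. The classical exponent does survive when the neighborhood is very wide in the flat directions.

**Proposition 2.** Let $C=H$ and $D=\{L<L(0)+\Delta L\}$, with $\lambda_1$ and $\Delta L$ fixed. Let $d$ and the other eigenvalues depend on $\varepsilon$, with $\varepsilon\operatorname{tr}H\to0$. Then $\varepsilon\ln\mathbb E[\tau_D]\to V_0=2\Delta L/\lambda_1$.

*Proof.* For $0<a<1$, Chernoff's bound gives
$$\mu_t(D^c)\le e^{-aV_0/\varepsilon}\prod_k(1-a\lambda_k/\lambda_1)^{-1/2}=e^{-(aV_0-o(1))/\varepsilon}.$$
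Since $D^c\supset\{x_1^2\ge V_0\}$, we also have $\Gamma_t(D)\ge\min\{1,n_1\mu_t(x_1^2\ge V_0)\}$. With (4), these bounds give $\varepsilon\ln t_D\to V_0$. Apply Theorem 1(a) to $D$, apply (b) to the sublevel set $(1+\alpha)^{-1}D$, and let $\alpha\to0$. ∎

### 4.2 Main Results: Escape from a Sloppy Minimum

We now take
$$D=\{V<V_0\},\qquad R=2V_0/\varepsilon.$$
For SGD with $C=H$, this is the Euclidean ball of radius $\sqrt{V_0}$. For the proximal system, it is the sublevel set of depth $\Delta L=V_0/2$. Given $b>0$, define $y>1$ and $\chi(b)$ by
$$y-1-\ln y=2b,\qquad\chi(b)=\frac{2b}y=1-\frac{1+\ln y}y.$$
The function $\chi$ increases continuously from $\chi(0)=0$ to $\chi(\infty)=1$.

**Continuous SGD.**

**Theorem 2** (Mean Exit Time from a Sloppy Minimum). Let $\lambda_k=\lambda_1e^{-b(k-1)}$. There are $K$ and $R_0$, depending only on $b$, such that for all $d\ge R\ge R_0$,
$$\frac1K\le\frac{\lambda_1\,\mathbb E[\tau_D]}{R^{3b/(y-1)}\exp[\chi(b)V_0/\varepsilon]}\le K.$$
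Moreover, for each $0<p<(y-1)/(2b)$ there is $K_{b,p}$ such that
$$\limsup_{R\to\infty}\ \sup_{d\ge R}\ \mathrm P\big(\tau_D\le u\,\mathbb E[\tau_D]\big)\le K_{b,p}\,u^p\qquad(0<u<1).$$

The proof is in Appendix B. As an example, if each eigenvalue is half the previous one, the exponent is about $0.375\,V_0$ and the prefactor is about $R^{0.772}$.

Only about $R/y$ of the $d\ge R$ directions have relaxed by time $\mathbb E[\tau_D]$, so the exit does precede stationarity. Since $(y-1)/(2b)=1+\frac{\ln y}{2b}>1$, the second bound excludes an exponential limit law for $\tau_D/\mathbb E[\tau_D]$. This escape is therefore not described by a constant rate.

Theorem 1 transfers the exponent to spectra that are not exactly geometric.

**Corollary 1.** Fix $V_0$ and a sequence $\lambda_1\ge\lambda_2\ge\dots>0$ with $k^{-1}\ln(1/\lambda_k)\to b\in[0,\infty]$. Let $H$ consist of its first $d\ge2R$ terms. Then
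$$\lim_{\varepsilon\to0}\varepsilon\ln\big(1+\mathbb E[\tau_D]\big)=\chi(b)V_0.$$
In particular, the quasi-potential gives the correct exponent if and only if $b=\infty$.

*Proof.* In the standard Gaussian coordinates $g_k=x_k/\sqrt{v_k(t)}$, we have $D^c=\{\sum_k(1-e^{-2\lambda_kt})g_k^2\ge R\}$. This set and the numbers $n_k$ increase with each $\lambda_k$. Hence $t_D$ is nonincreasing in each $\lambda_k$.

For a geometric spectrum of rate $b'$, Theorem 1(a,b) and Theorem 2 give $\varepsilon\ln t_D\to\chi(b')V_0$, on letting $\alpha\to0$. Our sequence satisfies $\lambda_k\le Ke^{-b'k}$ for each $0<b'<b$, and $\lambda_k\ge K^{-1}e^{-b''k}$ for each $b''>b$. Thus $\varepsilon\ln(1+t_D)\to\chi(b)V_0$. We return to $\mathbb E[\tau_D]$ as in Proposition 2. ∎

**Discrete SGD.** For $\eta\lambda_1\le1/2$, put
$$\lambda_k'=-\frac{\ln(1-\eta\lambda_k)}\eta,\qquad c_k'=\frac{2\lambda_k'c_k}{\lambda_k(2-\eta\lambda_k)}.$$
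Let $t_D'$, $T'$ and $V'$ be defined from these parameters.

**Theorem 3** (Mean Exit Time of Discrete SGD). Suppose Assumptions 1 and 2 hold and $\eta\lambda_1\le1/2$. Then $\mathbb E[\nu_D]\le60\,T'(t_D'+\eta)$, and Theorem 1(b,c) holds with $\nu,t_D',T'$ in place of $\tau,t_D,T$. Corollary 1 holds for $\nu_D$ as $\eta\to0$.

The proof is at the end of Appendix A.

## 5 Comparison with Existing Escape Analyses

| Study | Setting | What is obtained |
|---|---|---|
| Xie et al. (2020) | Stationarity assumed | Kramers rate |
| Hu et al. (2017); Ibayashi and Imaizumi (2021); Azizian et al. (2025) | Fixed landscape, vanishing noise | Exponent of exit or hitting times |
| Iscoe and McDonald (1989) | Stationary $\ell^2$-valued Ornstein–Uhlenbeck process | Upper bound on the exit probability from a ball |
| Kersting et al. (2022) | Isotropic Hessian, high dimension | Mean exit time from a ball |
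| Theorem 1 | Any spectrum and noise level | Mean exit time up to logarithms and a dilation |
| Theorem 2 | Geometric spectrum | Mean exit time up to a constant |

**Order of limits.** The large deviation results above allow nonquadratic losses, and Azizian et al. allow non-Gaussian noise. We allow neither. Those results fix the landscape before taking the limit, and Theorem 2 shows that the resulting exponent is not uniform in the dimension, even for a quadratic loss.

**General Gaussian theory.** Generic chaining (Talagrand, 1987) determines the expected supremum of any norm of $\theta_s$ over $s\le t$ up to a universal factor. A constant factor in the size of $D$ changes the exponent of the exit time, so such bounds cannot identify $\chi(b)$. Theorem 1 replaces that factor by $1+\alpha$.

## 6 Related Work

**Slow coordinates.** In chemical physics it is known that a slow coordinate can limit a reaction rate and invalidate Kramers' theory (Agmon and Hopfield, 1983; Berezhkovskii and Zitserman, 1990). Definition 1 applies this principle at every scale.

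**Trees and capacities.** Pairing cutsets with a weighted second moment is the method of Lyons (1992) and Pemantle and Peres (1995) for tree-indexed processes. Here the ordered eigendirections play the role of generations. The nested constraints in Proposition 1 resemble those of the generalized random energy model (Derrida, 1985).

**Logarithmic correlations.** Superposing relaxation processes with log-uniform rates is a classical model of $1/f$ noise; see Fyodorov and Bouchaud (2008) for extremes of logarithmically correlated signals. The correction $\frac32\ln n$ goes back to Bramson (1978); see Addario-Berry and Reed (2009) for branching random walks. Appendix B borrows its barriers from Aïdékon and Shi (2010), Roberts (2013) and Mallein (2016). SGD has no branching structure, so we replace their particle counts by a spectral estimate and a Dirichlet form estimate.

## 7 Conclusion

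When SGD leaves a quadratic minimum before relaxing, its exit time is governed by the escape content. For a sloppy minimum and a Euclidean neighborhood, the decay rate of the small eigenvalues enters the exponent, while $\lambda_{\max}$ only sets the unit of time. We have not identified the limit law of the exit time in Theorem 2, and we have not treated state-dependent or non-Gaussian mini-batch noise.

## References

- L. Addario-Berry and B. Reed. Minima in branching random walks. *Ann. Probab.* 37, 2009.
- N. Agmon and J. J. Hopfield. Transient kinetics of chemical reactions with bounded diffusion perpendicular to the reaction coordinate. *J. Chem. Phys.* 78, 1983.
- E. Aïdékon and Z. Shi. Weak convergence for the minimal position in a branching random walk: a simple proof. arXiv:1006.1266, 2010.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
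- W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398, 2025.
- A. M. Berezhkovskii and V. Yu. Zitserman. Activated rate processes in a multidimensional case. *Physica A* 166, 1990.
- M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* 31, 1978.
- B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46, 1985.
- M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. 3rd ed., Springer, 2012.
- M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. 2nd ed., de Gruyter, 2011.
- Y. V. Fyodorov and J.-P. Bouchaud. Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential. *J. Phys. A* 41, 2008.
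- W. Hu, C. J. Li, L. Li and J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562, 2017.
- H. Ibayashi and M. Imaizumi. Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004, 2021.
- I. Iscoe and D. McDonald. Large deviations for $l^2$-valued Ornstein–Uhlenbeck processes. *Ann. Probab.* 17, 1989.
- H. Kersting, A. Orvieto, F. Proske and A. Lucchi. Mean first exit times of Ornstein–Uhlenbeck processes in high-dimensional spaces. arXiv:2208.04029, 2022.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 1992.
- B. Mallein. Asymptotic of the maximal displacement in a branching random walk. arXiv:1605.08292, 2016.
- R. Pemantle and Y. Peres. Critical random walk in random environment on trees. *Ann. Probab.* 23, 1995.
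- M. I. Roberts. A simple path to asymptotics for the frontier of a branching Brownian motion. *Ann. Probab.* 41, 2013.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159, 1987.
- Z. Xie, I. Sato and M. Sugiyama. A diffusion theory for deep learning dynamics. arXiv:2002.03495, 2020.
- R. Yang, J. Mao and P. Chaudhari. Does the data induce capacity control in deep learning? *ICML*, 2022.

## A Proof of Theorems 1 and 3

All constants in this appendix are universal.

### A.1 Upper bound on the exit time

Fix $t>0$. Let $Y$ be the stationary process with marginal law $\mu_t$ whose coordinates are independent Ornstein–Uhlenbeck processes of rates $\lambda_k$. Its $k$-th coordinate has noise intensity $2\lambda_kv_k(t)\le\varepsilon c_k$.

We can therefore split the noise of (2) after time $t$ into two independent parts and write $\theta_{t+s}=Y_s+Z_s$, with $Y_0=\theta_t$ and $Z$ independent of $Y$. Anderson's inequality gives
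$$\mathrm P(\tau_D\le2t)\ge\mathrm P(Y_s\notin D\text{ for some }s\le t).\tag{5}$$

**Lemma 2.** Let $f\ge0$ be bounded with $\mathbb E_tf>0$. Put $f_k=\mathbb E_t[f\mid x_{\ge k}]$ and $n_0=\infty$. Then
$$\mathrm P\big(f(Y_s)>0\text{ for some }s\le t\big)\ge\frac{(\mathbb E_tf)^2}{2\sum_{k=1}^{d+1}(n_k^{-1}-n_{k-1}^{-1})\,\mathbb E_tf_k^2}.$$

*Proof.* Products of Hermite polynomials of degrees $i_1,\dots,i_d$ form an orthogonal eigenbasis for the semigroup of $Y$, with eigenvalues $\exp(-s\sum_ki_k\lambda_k)$. The function $f_k-f_{k+1}$ is the projection of $f$ onto those products whose first nonzero degree is $i_k$. Hence
$$\mathbb E[f(Y_s)f(Y_{s'})]\le f_{d+1}^2+\sum_{k=1}^de^{-\lambda_k|s-s'|}\big(\mathbb E_tf_k^2-\mathbb E_tf_{k+1}^2\big).$$
The average of $e^{-\lambda_k|s-s'|}$ over $[0,t]^2$ is at most $2/n_k$. Let $\Phi=t^{-1}\int_0^tf(Y_s)\,ds$. Summation by parts bounds $\mathbb E\Phi^2$ by the stated denominator. Finally, $\mathrm P(\Phi>0)\ge(\mathbb E\Phi)^2/\mathbb E\Phi^2$. ∎

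*Proof of Theorem 1(a).* Take $t=t_D$ and the function $f$ of Lemma 1(ii). Then $\mathbb E_tf=1/10$ and $\mathbb E_tf_k^2\le n_k/10$. Moreover,
$$\sum_{k=1}^{d+1}\Big(1-\frac{n_k}{n_{k-1}}\Big)\le1+\sum_{k=2}^{d+1}\ln\frac{n_{k-1}}{n_k}=T.$$
Lemma 2 and (5) give $\mathrm P(\tau_D\le2t_D)\ge1/(20T)$. Now apply (3). ∎

### A.2 Lower bound on the exit time

Theorem 1(b) is the case $t=t_D$ of the next lemma.

**Lemma 3.** If $\Gamma_t(D)\le1/4$ and $T=1+\ln n_1$, then $\mathbb E[\tau_{(1+\alpha)D}]\ge\alpha^2t/(KT)$ for all $\alpha\in(0,1]$.

*Proof.* Let $\delta\in(0,1]$, and let $N_k$ be the largest power of two not exceeding $n_k$. For coordinate $k$, divide $[0,\delta t)$ into $N_k$ equal half-open cells. Let $\tilde\theta_s^k$ be the value of $\theta^k$ at the left endpoint of the cell containing $s$. These partitions are nested, so the block $\tilde\theta^{\ge k}$ is constant on each of the $N_k$ cells.

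**Fact 1:** $\tilde\theta$ leaves $D$ with probability at most $1/4$.

For each coordinate and each of its cells, add an independent centered Gaussian variable that raises the variance to $v_k(t)$. By Anderson's inequality, this can only increase the exit probability. The resulting process has law $\mu_t$ at every time, and its block $\ge k$ is still constant on $N_k$ cells. For an optimal cover, it therefore visits $A_k$ with probability at most $N_k\mu_t(A_k)$. The sum of these bounds is at most $\Gamma_t(D)$.

**Fact 2:** $\mathbb E\sup_{s<\delta t}\|\theta_s-\tilde\theta_s\|_D\le K\sqrt{\delta T}$, where $\|\cdot\|_D$ is the norm with open unit ball $D$.

By (4), $\mu_t(D)\ge3/4$. Hence $(\mathbb E_t\|x\|_D^p)^{1/p}\le K\sqrt p$ for $p\ge1$ (Ledoux and Talagrand, 1991, Section 3.1). Take at most $e^p$ centered Gaussian vectors $U_i$, each with covariance $\preceq a\Sigma_t$. Anderson's inequality gives
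$$\mathbb E\max_i\|U_i\|_D\le\Big(\sum_i\mathbb E\|U_i\|_D^p\Big)^{1/p}\le K\sqrt{ap}.\tag{6}$$

The increments of $\theta^k$ have no larger variance than those of the same equation started from stationarity. Together with $1-e^{-2x}\ge\frac23\min\{1,x\}$, this yields
$$\mathbb E(\theta_s^k-\theta_{s'}^k)^2\le\varepsilon c_k|s-s'|\le3n_kv_k(t)\,|s-s'|/t.$$
Let $s_l$ be the left endpoint of the cell containing $s$ when $[0,\delta t)$ is divided into $2^lN_1$ equal cells. By path continuity,
$$\theta_s-\tilde\theta_s=(\theta_{s_0}-\tilde\theta_{s_0})+\sum_{l\ge1}(\theta_{s_l}-\theta_{s_{l-1}}).$$
As $s$ varies, the term of level $l\ge0$ ranges over at most $2^lN_1\le e^{T+l}$ Gaussian vectors. Each has covariance $\preceq12\cdot2^{-l}\delta\Sigma_t$. By (6), the expected supremum is at most $K\sum_{l\ge0}\sqrt{2^{-l}\delta(T+l)}\le K\sqrt{\delta T}$.

Now choose $\delta=\alpha^2/(K'T)$ with $K'$ large. By Markov's inequality, the supremum in Fact 2 exceeds $\alpha$ with probability at most $1/4$. With Fact 1, this gives $\mathrm P(\tau_{(1+\alpha)D}\ge\delta t)\ge1/2$. ∎

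*Proof of Theorem 1(c).* Let $t=t_D$, $M=64(d+T)$, $\alpha=1/(2M)$ and $q_k(x)=\sum_{j\ge k}x_j^2/v_j(t)$. Take an optimal cover $(A_k)$ for $D$. The sets
$$(1+\alpha)^{-1}\big(A_k\cap\{q_k\le M\}\big),$$
with $\{q_1>M/4\}$ added to the first, form a cover for $(1+\alpha)^{-1}D$.

On the block $\ge k$, the density of the $(1+\alpha)$-dilate of $\mu_t$ relative to $\mu_t$ is at most $e^{\alpha q_k}$. This is at most $2$ when $q_k\le M$. Also, $n_1\mu_t(q_1>M/4)\le e^T2^{d/2}e^{-M/16}\le1/20$. Thus
$$\Gamma_t\big((1+\alpha)^{-1}D\big)\le\tfrac2{10}+\tfrac1{20}=\tfrac14,$$
and Lemma 3 applies to $(1+\alpha)^{-1}D$. ∎

### A.3 Discrete SGD

*Proof of Theorem 3.* Comparing one-step means and variances shows that (1) is the system (2) with primed parameters, observed on $\eta\mathbb N$. Observing it less often can only delay the exit, which proves the lower bounds.

For the upper bound, let $t=t_D'$ and $m=\lceil t/\eta\rceil$. Repeat Section A.1, averaging over the times $m\eta,\dots,(2m-1)\eta$ instead of $[t,2t]$. Since $\eta\lambda_k'\le1$, the average of $e^{-\lambda_k'|s-s'|}$ is at most
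$$\min\Big\{1,\frac1m\Big(1+\frac2{\eta\lambda_k'}\Big)\Big\}\le\frac3{\max\{1,\lambda_k't\}}.$$
Hence $\mathrm P(\nu_D\le2m\eta)\ge1/(30T')$, and (3) applies.

Finally, $\lambda_k\le\lambda_k'\le2\lambda_k$ and $(1-\eta\lambda_1/2)V\le V'\le V$. The comparisons in the proof of Corollary 1 therefore give the same exponent as $\eta\to0$. ∎

## B Proof of Theorem 2

Constants may now depend on $b$. Rescale time so that $\lambda_1=1$, and put $X^k=\theta^k\sqrt{2\lambda_k/(\varepsilon c_k)}$. Then
$$dX^k=-\lambda_kX^k\,dt+\sqrt{2\lambda_k}\,dw^k,\qquad\tau_D=\inf\{s:\|X_s\|^2\ge R\}.$$
For $1\le n\le d$, define
$$\beta=\frac{y-1}{2y},\qquad t_n=e^{bn},\qquad a_n=\frac32\ln n,\qquad m_n=ny-\frac{a_n}\beta.$$
We show that $\|X\|^2$ reaches the level $m_n$ on the time scale $t_n$.

### B.1 The associated random walk

Let $g(s)=(g_1(s),\dots,g_n(s))$ be the stationary version of the first $n$ coordinates of $X$, listed from flattest to sharpest. Thus $g_j$ has variance $1$ and rate $e^{bj}/t_n$. On $\mathbb R^n$, let $P=N(0,I)$ and $Q=N(0,yI)$, and put
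$$W_j=\beta\sum_{i\le j}(y-g_i^2),\qquad\mathcal F_j=\sigma(g_1,\dots,g_j).$$
Under $Q$, the walk $W$ is centered and its steps have all moments. The equation defining $y$ gives $dQ/dP=e^{bj-W_j}$ on $\mathcal F_j$. So, for $\mathcal F_j$-measurable $F\ge0$,
$$e^{bj}\,\mathbb E_P[F]=\mathbb E_Q[e^{W_j}F].\tag{7}$$

Let $\psi(i)=\frac32\ln(1+i)$. We use three known facts about centered walks of finite positive variance.

- **(R1)** $Q(W_i\ge-u-\psi(i)\text{ for all }i\le m)\le K(1+u)(m+1)^{-1/2}$ for $u\ge0$, and likewise for $-W$ (Mallein, 2016, (3.4)).
- **(R2)** $Q(W_m\in\mathcal I)\le K(m+1)^{-1/2}$ for every unit interval $\mathcal I$ (Aïdékon and Shi, 2010, (A.1)).
- **(R3)** There is $K_0$ such that, for all large even $n$, the event
$$G=\{W_j\ge0\text{ for }j\le n/2,\ \ W_j\ge a_n\text{ for }n/2<j\le n,\ \ W_n\le a_n+K_0\}$$
satisfies $Q(G)\ge n^{-3/2}/K$ (Aïdékon and Shi, 2010, Lemma A.3).

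Apply (R1) to the first and last thirds of the steps, and (R2) to the middle third. For $u,u'\ge0$, this gives
$$Q\big(W_i\ge-u\text{ and }W_{m-i}-W_m\ge-u'-\psi(i)\text{ for }i\le\tfrac m3;\ W_m\in\mathcal I\big)\le\frac{K(1+u)(1+u')}{(m+1)^{3/2}}.\tag{8}$$

### B.2 Reaching the level $m_n$

**Lemma 4.** There is $K_1$ such that, for all large even $n\le d$,
$$\mathrm P\Big(\sup_{s\le2t_n}\|X_s\|^2\ge m_n-K_1\Big)\ge1/K_1.$$

*Proof.* On $G$ we have $\sum_jg_j^2\ge m_n-K_0/\beta$. We also have $g_j^2\le jy$, because $W_j\ge0$. Hence
$$\sum_{j\le n}\big(1-\exp(-2e^{bj})\big)g_j^2\ge m_n-K\qquad\text{on }G.$$
The weights here are the variances of the corresponding coordinates of $X_{t_n}$. By (5), it suffices to show that $g(s)$ visits $G$ during $[0,t_n]$ with probability bounded below.

Apply Lemma 2 in dimension $n$ to $f=e^{bn}\mathbf 1_G$. By (7) and (R3), $\mathbb E_Pf\ge1/K$. It remains to bound $\sum_{j=0}^n\gamma_j$, where $\gamma_j=e^{-bj}\,\mathbb E_P\big[\mathbb E_P[f\mid\mathcal F_j]^2\big]$. The change of measure gives
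$$\mathbb E_P[f\mid\mathcal F_j]=e^{bj-W_j}\,\mathbb E_Q[e^{W_n}\mathbf 1_G\mid\mathcal F_j],\qquad\text{so}\qquad\gamma_j\le Kn^3\,\mathbb E_Q\big[e^{-W_j}Q(G\mid\mathcal F_j)^2\big].$$

Put $\omega_j=W_j-a_n\mathbf 1_{j>n/2}$ and $G_j=\{\omega_i\ge0\text{ for }i\le j\}$. Apply (8) to the steps after $j$, with $u=\omega_j$ and $u'=K_0$. This gives
$$Q(G\mid\mathcal F_j)\le K(1+\omega_j)(n-j+1)^{-3/2}\,\mathbf 1_{G_j}.$$
Applying (8) to the first $j$ steps gives, for integers $r\ge0$,
$$Q\big(G_j,\ \omega_j\in[r,r+1]\big)\le K\big(2+r+a_n\mathbf 1_{n/2<j\le3n/4}\big)(j+1)^{-3/2}.$$
No term $a_n$ is needed for $j>3n/4$, because the last third of those steps lies beyond $n/2$. Summing over $r$ against $e^{-r}(2+r)^2$, and using $e^{-a_n}=n^{-3/2}$, we obtain
$$\gamma_j\le K\begin{cases}(j+1)^{-3/2},&j\le n/2,\\ (1+a_n)\,n^{-3},&n/2<j\le3n/4,\\ (n-j+1)^{-3},&j>3n/4.\end{cases}$$
The sum is bounded uniformly in $n$. ∎

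### B.3 Staying below the level $m_n$

**Lemma 5.** For each $\delta\in(0,1)$ there are $c_\delta,K_\delta>0$ such that, for all $n\le d$ and $z\ge0$,
$$\mathrm P\Big(\sup_{s\le c_\delta t_n}\|X_s\|^2>m_n+z/\beta\Big)\le K_\delta\,e^{-(1-\delta)z}.$$

*Proof.* We treat the relaxed and unrelaxed coordinates separately.

**The first $n$ coordinates.** By Anderson's inequality, we may replace them by the stationary process $g(s)$. Consider the quadratic form
$$\mathcal E(\phi)=\mathbb E_P\phi^2+\sum_{i\le n}e^{bi}\,\mathbb E_P(\partial_i\phi)^2.$$
Let $\sigma$ be the hitting time of an open set $U$. The function $\phi_U(x)=\mathbb E_xe^{-\sigma/t_n}$ minimizes $\mathcal E$ among Gaussian Sobolev functions equal to $1$ on $U$ (Fukushima et al., 2011, Lemmas 2.1.1 and 4.2.1). It is therefore $\mathcal E$-orthogonal to $1-\phi_U$, so $\mathcal E(\phi_U)=\mathbb E_P\phi_U$. Thus
$$\mathrm P(\sigma\le t_n)\le e\,\mathcal E(\phi)\qquad\text{whenever }\phi=1\text{ on }U.\tag{9}$$

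Take $U=\{\|g\|^2>m_n+z/\beta\}=\{W_n<a_n-z\}$, and set
$$\ell_j=-z+\frac32\ln\frac{n+1}{n-j+1},\qquad\Delta=\min_{1\le j\le n}(W_j-\ell_j),\qquad\phi=\min\{1,(1-\Delta)_+\}.$$
Then $\phi=1$ on $U$. By (7) and $e^{\ell_j}\le e^{-z}(j+1)^{3/2}$,
$$\mathbb E_P\phi^2\le\sum_jP(W_j<\ell_j+1)\le\sum_je^{-bj+\ell_j+1}\le Ke^{-z}.$$

Almost everywhere, $\nabla\phi$ vanishes unless $0<\Delta<1$ and the minimum is attained at a unique $j$. In that case $\partial_i\phi=2\beta g_i\mathbf 1_{i\le j}$, and the event
$$F_j=\{W_l\ge\ell_l\text{ for }l\le j,\ \ W_j\le\ell_j+1\}$$
occurs. On $F_j$ we have $W_l\ge-z$ and $W_{j-l}-W_j\ge-1-\psi(l)$ for all $l\le j$.

Fix $i\le j$, condition on $g_i$, and delete the step $\zeta=\beta(y-g_i^2)$. The remaining walk of $j-1$ steps satisfies the conditions in (8), with $u=z+|\zeta|$ and $u'=3+|\zeta|$. Integrating over $g_i$ gives $\mathbb E_Q[g_i^2;F_j]\le K(1+z)j^{-3/2}$. By (7),
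$$\begin{aligned}\sum_ie^{bi}\,\mathbb E_P(\partial_i\phi)^2&\le4\beta^2\sum_je^{\ell_j+1}\sum_{i\le j}e^{-b(j-i)}\,\mathbb E_Q[g_i^2;F_j]\\&\le K(1+z)e^{-z}\sum_{j=1}^n\Big(\frac{n+1}{j(n-j+1)}\Big)^{3/2}\le K(1+z)e^{-z}.\end{aligned}$$
With (9), we conclude that
$$\mathrm P\Big(\sup_{s\le t_n}\sum_{k\le n}(X_s^k)^2>m_n+z/\beta\Big)\le K(1+z)e^{-z}.\tag{10}$$

**The remaining coordinates.** The process $e^{\lambda_ks}X_s^k$ is a Brownian motion evaluated at time $e^{2\lambda_ks}-1$. For $k=n+1+i$ we have $\lambda_kt_n=e^{-bi}$. Hence, for $c\le1/2$,
$$\Xi:=\sum_{k>n}\sup_{s\le ct_n}(X_s^k)^2\le4c\sum_{i\ge0}e^{-bi}M_i^2,$$
where each $M_i$ is distributed as the maximum modulus of Brownian motion on $[0,1]$.

For small enough $c=c_\delta$, Jensen's inequality gives $\mathbb Ee^{2\beta\Xi/\delta}\le\mathbb Ee^{M_0^2/4}<\infty$. Thus $\mathrm P(\Xi>\delta z/(2\beta))\le Ke^{-z}$. Adding (10), with $(1-\delta/2)z$ in place of $z$, proves the lemma. ∎

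### B.4 Completion of the proof

Let $n_*$ be the smallest positive even integer with $m_{n_*}-K_1\ge R$. As $R\to\infty$, we have $m_{n_*}=R+\mathcal O(1)$. Since $2\beta y=y-1$,
$$n_*=\frac Ry+\frac3{y-1}\ln R+\mathcal O(1).$$
In particular, $n_*\le R\le d$ for large $R$. The time $t_{n_*}$ is within a constant factor of
$$R^{3b/(y-1)}e^{bR/y}=R^{3b/(y-1)}\exp[\chi(b)V_0/\varepsilon].$$
Lemma 4 and (3) give $\mathbb E[\tau_D]\le2K_1t_{n_*}$.

For a fixed positive integer $l$, we have $m_{n_*}-m_{n_*-l}\to ly$. Hence $R>m_{n_*-l}+ly-K_2$ for large $R$, with $K_2$ independent of $l$. For $l\ge K_2/y$, Lemma 5 gives
$$\limsup_{R\to\infty}\ \sup_{d\ge R}\ \mathrm P\big(\tau_D\le c_\delta e^{-bl}t_{n_*}\big)\le K_\delta\,e^{-(1-\delta)(y-1)l/2}.\tag{11}$$
Take $\delta=1/2$, and $l$ so large that the right side is below $1/2$. This gives $\mathbb E[\tau_D]\ge t_{n_*}/K$ and proves the first assertion.

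For the second, choose $\delta$ with $(1-\delta)(y-1)/(2b)=p$. For small $u$, apply (11) with the largest $l$ such that $c_\delta e^{-bl}\ge2K_1u$. The resulting bound is $K_\delta e^{-bpl}\le K_{b,p}u^p$. Enlarging $K_{b,p}$ covers all $u\in(0,1)$. ∎
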